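# Short Proofs on Robustness and Reliability Under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained with noisy labels can keep its accuracy while its predicted probabilities become unreliable. Olmin and Lindsten (2022) made this precise for an input-dependent noise model. The noisy conditional distribution has the correct decision boundaries, but it has too much entropy and is not calibrated. Robust loss functions are not strictly proper, and symmetric loss functions admit uncalibrated risk minimisers. We give a shorter, self-contained proof of these results. One chain of inequalities for the logarithmic loss yields both the increase in entropy and the failure of calibration. The result on symmetric loss functions is obtained without deriving the form of their risk minimisers. Whereas the original argument for that result treats two classes, ours applies to any number of classes.

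## 1 Introduction and preview of contribution

There are two common ways to choose a loss function when labels may be wrong. A strictly proper loss (Gneiting & Raftery, 2007) is minimised by the conditional distribution of the observed label, noise included. A robust loss, such as a symmetric one, has risk minimisers that remain optimal when noise is added (Ghosh et al., 2015, 2017). The main result of Olmin and Lindsten (2022) is that both choices preserve accuracy asymptotically, and that neither guarantees calibration. It consists of the five propositions in their Section 3.

Some of these propositions have close relatives elsewhere. For two classes, Reid and Williamson (2010) study the non-robustness of proper losses, and Charoenphakdee et al. (2019) show that symmetric losses do not recover class probabilities. Priebe et al. (2022) prove that a constant noise rate preserves the Bayes decision. For the two propositions on calibration, which have the most involved proofs, the only earlier arguments we know of are the original ones. We prove all five propositions, with two simplifications.

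**Treat Entropy and Calibration Together.** Let $g$ and $\tilde g$ be the clean and noisy conditional distributions, and let $\mathcal H$ denote entropy. We show that

$$
\mathbb E\,\mathcal H[g(X)]\;\le\;\mathbb E[-\log \tilde g_Y(X)]\;<\;\mathbb E\,\mathcal H[\tilde g(X)]. \tag{1}
$$

The outer terms give the increase in entropy. If $\tilde g$ were calibrated, the last two terms would be equal. Comparing a forecast's realised score with the score it expects for itself is a known test of calibration (Tsyplakov, 2013; Knüppel et al., 2022). Our observation is that, under this noise model, the difference is a sum of nonnegative terms, and that its sign settles both propositions.

**Avoid Deriving the Risk Minimisers.** When the label is uniform and independent of the input, a symmetric loss gives every model the same risk. Uncalibrated models are then minimisers, which is all that has to be shown. We also give a short argument that does not rely on this tie. It uses the perturbation towards the uniform distribution from the original proof, but needs no formula for the minimisers.

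## 2 Preliminaries

We use the setting of Olmin and Lindsten (2022). The input $X\in\mathcal X$ has distribution $\mu_X$. The clean and noisy labels $Y,\tilde Y$ take values in $\{1,\dots,K\}$, where $K\ge2$. Write

$$
g_k(x)=\mathbb P(Y=k\mid X=x),\qquad \tilde g_k(x)=\mathbb P(\tilde Y=k\mid X=x).
$$

The probability simplex $\Delta^{K-1}$ has vertices $e_1,\dots,e_K$ and centre $u=(1/K,\dots,1/K)$. The entropy of $p\in\Delta^{K-1}$ is $\mathcal H[p]=-\sum_kp_k\log p_k$. All functions are measurable, and $0\cdot\infty=0$.

**Definition 2.1** (Simple non-uniform label noise; Ghosh et al., 2017). Given $X=x$ and $Y=y$, the label $\tilde Y$ equals $y$ with probability $1-\omega(x)$ and equals each other class with probability $\omega(x)/(K-1)$, where $0\le\omega(x)<(K-1)/K$. The noise is *symmetric* if $\omega$ is constant.

As in the original, Propositions 3.2–3.4 assume that the noise has an effect:

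$$
\mathbb P\big(\tilde g(X)\ne g(X)\big)>0. \tag{2}
$$

### 2.1 Risk and Calibration

A model is a map $f:\mathcal X\to\Delta^{K-1}$. A loss function assigns a value $\ell(q,k)\in(-\infty,\infty]$ to a prediction $q$ and a label $k$. Its point-wise, clean and noisy risks are

$$
\mathcal J(q,p)=\sum_kp_k\,\ell(q,k),\qquad
\mathcal R_\ell(f)=\mathbb E\,\mathcal J(f(X),g(X)),\qquad
\tilde{\mathcal R}_\ell(f)=\mathbb E\,\mathcal J(f(X),\tilde g(X)).
$$

In line with the point-wise minimisation of the original, a risk is minimised over all models for which the expectation is defined.

**Definition 2.2** (Calibrated model; see e.g. Bröcker, 2009). We call $f$ *calibrated* for $Y$ if $\mathbb P(Y\mid f(X))=f(X)$ almost surely, where the left side is the vector of conditional class probabilities.

### 2.2 Classes of Loss Functions

**Definition 2.3** (Strictly proper loss; see e.g. Gneiting & Raftery, 2007). A loss is *strictly proper* if $\mathcal J(p,p)<\mathcal J(q,p)$ whenever $q\ne p$.

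**Definition 2.4** (Robust loss; Ghosh et al., 2015, 2017). A loss is *robust*, for a given data distribution and noise, if every minimiser of $\mathcal R_\ell$ also minimises $\tilde{\mathcal R}_\ell$.

**Definition 2.5** (Symmetric loss; Ghosh et al., 2015, 2017). A loss is *symmetric* if there is $C\in\mathbb R$ such that $\sum_k\ell(q,k)=C$ for every $q$.

**Definition 2.6** (Calibration-based strictly proper loss; Olmin & Lindsten, 2022). A loss is *calibration-based strictly proper* if, for every $\mu_X$ and every conditional distribution $g$, all minimisers of $\mathcal R_\ell$ are calibrated for $Y$.

## 3 Main results

Olmin and Lindsten ask whether minimising the noisy risk

- (A) preserves the decisions obtained from clean data,
- (B) recovers $g$,
- (C) gives a model that is calibrated for $Y$.

Since $g$ is calibrated, a failure of (C) is also a failure of (B). Propositions 3.1–3.5 are their five propositions, in their order. The proofs are in Appendix A and use no cited results.

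### 3.1 The Noisy Conditional Distribution

The noise contracts the simplex towards its centre. The following is the usual marginalisation formula, which is also the starting point of the original proof.

**Lemma 3.1.** *With $a(x)=1-K\omega(x)/(K-1)\in(0,1]$,*

$$
\tilde g(x)-u=a(x)\,\big(g(x)-u\big). \tag{3}
$$

**Proposition 3.1.** *At every input, $g$ and $\tilde g$ rank the classes identically, ties included. In particular, their decision boundaries coincide.*

A strictly proper loss therefore satisfies (A). The same contraction places each $\tilde g_k$ between $1/K$ and $g_k$. This is the reason for the strict inequality in (1), which gives the next two results.

**Proposition 3.2.** *Under (2), $\mathbb E\,\mathcal H[\tilde g(X)]>\mathbb E\,\mathcal H[g(X)]$.*

**Proposition 3.3.** *Under (2), the model $\tilde g$ is not calibrated for $Y$.*

Thus a strictly proper loss fails (B) and (C) whenever the noise has an effect.

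### 3.2 Robust and Symmetric Loss Functions

For a symmetric loss, $\mathcal J(q,u)=C/K$ for all $q$. Since $\mathcal J$ is linear in its second argument, (3) gives the point-wise form of the identity used by Ghosh et al. (2015, 2017):

$$
\mathcal J(q,\tilde g(x))=a(x)\,\mathcal J(q,g(x))+(1-a(x))\,C/K. \tag{4}
$$

The clean and noisy point-wise minimisers therefore agree, so (A) holds. Robustness does not, however, guarantee (B) or (C).

**Proposition 3.4.** *A strictly proper loss is not robust for any data distribution and noise satisfying (2).*

**Proposition 3.5.** *For every $K\ge2$, no symmetric loss is calibration-based strictly proper.*

These complete the original result. Our proof of Proposition 3.5 takes $g\equiv u$, as Definition 2.6 permits. The next proposition shows that the conclusion survives if this choice is forbidden, for example by imposing (2) in that definition too.

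**Proposition 3.6.** *Let the noise be symmetric with $\omega>0$, and let $f^*$ minimise both $\mathcal R_\ell$ and $\tilde{\mathcal R}_\ell$. Suppose that the marginal distribution of $Y$ is not uniform, or that $f^*(X)$ is not almost surely $u$. Then $f^*$ is uncalibrated for at least one of $Y$ and $\tilde Y$, and $\ell$ is not calibration-based strictly proper.*

For a robust loss, every clean minimiser minimises both risks. By (4), this includes every symmetric loss. We may therefore use any data distribution with unbalanced classes for which a minimiser exists; the original proof also presupposes existence. Neither $g$ nor $\tilde g$ is then almost surely $u$, and if $g$ has no ties, neither has $\tilde g$.

## 4 Discussion

Propositions 3.1 and 3.4 already had direct proofs, and ours are the same in substance. The simplification lies in the other three.

| Result | Original proof | Present proof |
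|---|---|---|
| Entropy (3.2) | Strict concavity of entropy, its unique maximiser, and a lemma characterising $\tilde g=g$ | The outer terms of (1) |
| Calibration (3.3) | Proposition 3.1, a lemma on the largest coordinate and its equality case, a random maximising index, and conditional independence | The last two terms of (1) |
| Symmetric losses (3.5) | A formula for the binary minimisers, a case split on their uniqueness, and conditional averages over two decision regions under two distributions | $\mathcal J(q,u)=C/K$ |

The chain (1) itself needs only a comparison of signs and $\log t\le t-1$. Apart from the marginalisation formula, no lemma remains, and no proposition depends on another.

The shorter arguments also cover more. The original proof of Proposition 3.5 takes $K=2$, presupposes a risk minimiser, and assumes that the minimiser lies on the correct side of $1/2$. Ours needs none of these conditions. Proposition 3.6 carries the conclusion from symmetric losses to any loss that is robust to symmetric noise, provided a minimiser exists for some distribution with unbalanced classes.

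Olmin and Lindsten also report that robust losses can overfit. That finding is experimental, and we do not revisit it.

## 5 Conclusion

Simple non-uniform noise moves class probabilities towards the uniform distribution without changing their order. The noisy conditional distribution consequently has a smaller logarithmic loss on clean labels than it predicts for itself, which proves both its excess entropy and its miscalibration. A symmetric loss has the same point-wise minimisers before and after this contraction, and so cannot guarantee calibration either.

## Supplementary material

## A Complete proofs

We omit the argument $x$ in point-wise calculations.

**Proof of Lemma 3.1 and Proposition 3.1** (contraction and decision boundaries). Summing over the clean label gives

$$
\tilde g_k=(1-\omega)g_k+\frac{\omega}{K-1}(1-g_k)=a\,g_k+\frac{1-a}{K}.
$$

This is (3). It implies $\tilde g_i-\tilde g_j=a(g_i-g_j)$, where $a>0$. ∎

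**Proof of Propositions 3.2 and 3.3** (entropy and calibration). Put $h=-\sum_kg_k\log\tilde g_k$, so that $\mathbb E\,h(X)=\mathbb E[-\log\tilde g_Y(X)]$. Since $\tilde g_k\ge ag_k$, classes with $\tilde g_k=0$ also have $g_k=0$ and can be left out of all sums. From $\log t\le t-1$ we get Gibbs' inequality,

$$
\mathcal H[g]-h=\sum_{k:\,g_k>0}g_k\log\frac{\tilde g_k}{g_k}\le\sum_{k:\,g_k>0}(\tilde g_k-g_k)\le0.
$$

Next, since $\sum_k(g_k-\tilde g_k)=0$,

$$
\mathcal H[\tilde g]-h=\sum_k(g_k-\tilde g_k)\log(K\tilde g_k).
$$

If $g_k\ne\tilde g_k$, then (3) places $\tilde g_k$ strictly between $1/K$ and $g_k$, so the $k$th term is positive. The other terms vanish. Hence $\mathcal H[g]\le h\le\mathcal H[\tilde g]$, and the second inequality is strict wherever $g\ne\tilde g$. Entropy is bounded, so taking expectations and using (2) proves (1). Its outer terms give Proposition 3.2.

If $\tilde g$ were calibrated for $Y$, conditioning on $\tilde g(X)$ would give

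$$
\mathbb E[-\log\tilde g_Y(X)]=\mathbb E\Big[-\sum_k\tilde g_k(X)\log\tilde g_k(X)\Big]=\mathbb E\,\mathcal H[\tilde g(X)].
$$

This contradicts (1) and proves Proposition 3.3. ∎

**Proof of Proposition 3.4** (strictly proper losses). The model $g$ minimises $\mathcal R_\ell$ point-wise. On the other hand, $\mathcal J(\tilde g,\tilde g)\le\mathcal J(g,\tilde g)$, strictly wherever $g\ne\tilde g$. By (2), $\tilde{\mathcal R}_\ell(\tilde g)<\tilde{\mathcal R}_\ell(g)$, so $g$ does not minimise the noisy risk.

Taking expectations preserves strictness even for an unbounded loss, because $\mathcal J(p,p)$ is bounded. Indeed, properness at $e_k$ and at $p$ gives

$$
\min_k\ell(e_k,k)\le\mathcal J(p,p)\le\mathcal J(u,p)\le\max_k\ell(u,k),
$$

and the right side is finite since $\mathcal J(u,u)<\mathcal J(e_1,u)$. ∎

**Proof of Proposition 3.5** (symmetric losses). Take any $\mu_X$ and let $g\equiv u$. Every model has clean and noisy risk $C/K$, so the constant model $f\equiv e_1$ minimises both. It is not calibrated, since $\mathbb P(Y\mid f(X))=u\ne e_1$. ∎

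**Proof of Proposition 3.6** (shared minimisers). Here $a<1$ is constant. Taking the conditional expectation of (3) given $f^*(X)$ yields

$$
\mathbb P(\tilde Y\mid f^*(X))-u=a\,\big(\mathbb P(Y\mid f^*(X))-u\big).
$$

If $f^*$ were calibrated for both labels, this would read $f^*(X)-u=a\,(f^*(X)-u)$. Then $f^*(X)=u$ almost surely, and calibration would make $Y$ uniform. The hypothesis excludes this.

So $f^*$ is an uncalibrated risk minimiser under one of the data distributions $(\mu_X,g)$ and $(\mu_X,\tilde g)$. Definition 2.6 ranges over both, and hence $\ell$ does not satisfy it. ∎
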